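# Linearly discounted economic MPC for periodic optimal operation: a short proof of near-optimality and practical stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linearly discounted economic model predictive control (MPC) scheme of Schwenkel, Hadorn, Müller and Allgöwer, which uses no terminal conditions. We assume continuous dynamics and cost, compact constraints, and strict dissipativity (with bounded storage) and local controllability at an optimal periodic orbit. For long horizons, and for initial states whose shifted optimal cost is uniformly bounded, we give a short proof of recursive feasibility, near-optimal asymptotic average performance and practical asymptotic stability. All three follow from one inequality, obtained by letting two trajectories exchange their initial pieces. The proof needs neither minimality of the orbit nor continuity of the storage function, both of which the original stability theorem assumes. We also correct the lower Lyapunov bound stated with that theorem; the stability estimate itself holds unchanged.

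## 1 Introduction

Economic MPC repeatedly minimizes a general stage cost over a finite horizon and applies the first input of the minimizer [1]. If the best way to operate the system is a steady state, dissipativity and controllability make terminal conditions unnecessary: long horizons give near-optimal average performance [2] and practical stability [3]. If the best way is a periodic orbit, this can fail for arbitrarily long horizons [7]. Terminal conditions [11] and multi-step schemes [7] repair the failure, but they require knowledge of the orbit or of its period.

Schwenkel, Hadorn, Müller and Allgöwer [10] showed that it suffices to weight the stage cost by a linearly decreasing factor. Their main results are a bound on the asymptotic average performance [10, Thm. 10] and practical asymptotic stability [10, Thm. 16]. The second result assumes a continuous storage function and a minimal orbit, and they conjecture that minimality can be dropped [10, Rem. 17]. Their proof rests on nine lemmas. It counts the time steps that optimal trajectories spend near the orbit, shows that these steps follow the orbit, and then estimates the averages of the cost and of the storage function over the whole horizon.

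The later analyses known to us keep this route. It is extended to other discounts in [9], and it is used in [5] to prove convergence of the shifted value functions. Both works assume minimality and continuous storage. Non-minimal orbits are treated in [6], but with terminal conditions.

In this work, we avoid estimating those averages. The discounted cost can be written so that running along the orbit costs at most $O(1/N)$ per step, where $N$ is the horizon, and postponing the rest of a trajectory costs nothing. Two trajectories that come close to the orbit can therefore exchange their initial pieces, whatever their phases. The long remaining pieces cancel from the comparison and are never examined. This gives one decrease inequality (Theorem 6), from which invariance, performance and stability follow in a few lines each. The proof is self-contained and uses only the assumptions of the performance theorem of [10]. In particular, it confirms the conjecture on non-minimal orbits.

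Several ingredients come from earlier work. The identity (6), the sets (7) and the case distinction in Theorem 7 are from [10]. Comparing the original and the rotated problem by splicing trajectories goes back to [2], [3]. Splicing with a wait on the orbit appears in [10, Lemma 29], where it is done near the end of the horizon. Our contribution is to splice near the beginning, using the form (5) of the cost, so that the averaging step disappears.

One supplementary clause of [10, Thm. 16], a lower bound on the Lyapunov function in terms of the applied input, is false as worded. We give a counterexample and prove the corrected clause.

Sections 2 and 3 describe the setting and the scheme. Sections 4, 5 and 6 treat feasibility, performance and stability, and Section 7 concludes. The three lemmas that we use are proved in Section 8.

**Notation.** The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$, and $\|\cdot\|$ is the Euclidean norm. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. We write $\delta\in\mathcal L$ if $\delta(1),\delta(2),\dots$ is non-increasing with limit zero. Any such sequence has a continuous, strictly decreasing majorant with limit zero, so this convention makes no difference to the results.

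## 2 Problem setup

We consider the system
$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb X\subset\mathbb R^n,\quad u(k)\in\mathbb U\subset\mathbb R^m,\tag{1}$$
with stage cost $\ell:\mathbb X\times\mathbb U\to\mathbb R$. The set $\mathbb U^N(x)$ contains the input sequences in $\mathbb U^N$ whose state trajectory $x_0=x,x_1,\dots,x_N$ stays in $\mathbb X$. Along the closed loop of a feedback $\mu$ starting at $x$, the asymptotic average performance is
$$J^{\rm av}_\infty(x,\mu):=\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\ell(x_k,\mu(x_k)).$$
The following assumptions are those of [10]; see also [4], [7].

**Assumption 1 (Continuity and compactness).** The set $\mathbb X\times\mathbb U$ is compact, and $f$ and $\ell$ are continuous.

We write $\ell_{\min}$ and $\ell_{\max}$ for the extreme values of $\ell$.

**Definition 2 (Optimal periodic orbit).** A *path* is a finite, possibly empty, sequence of transitions $(x_k,u_k)\in\mathbb X\times\mathbb U$ with $x_{k+1}=f(x_k,u_k)\in\mathbb X$. A *periodic orbit* is a nonempty path that ends at its initial state. It is *minimal* if no state repeats within one period. It is *optimal* if no periodic orbit has a smaller average stage cost.

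We fix an optimal periodic orbit $\Pi^\star$ with period $p^\star$, average cost $\ell^\star$ and set of states $\Pi^\star_{\mathbb X}$. The distances to its state-input pairs and to its states are $\|(x,u)\|_{\Pi^\star}$ and $\|x\|_{\Pi^\star_{\mathbb X}}$. Note that $\|x\|_{\Pi^\star_{\mathbb X}}\le\|(x,u)\|_{\Pi^\star}$.

**Assumption 3 (Strict dissipativity).** There are $\alpha\in\mathcal K_\infty$ and a storage function $\lambda:\mathbb X\to\mathbb R$, bounded by $|\lambda|\le\bar\lambda$, such that for all $x\in\mathbb X$ and $u\in\mathbb U^1(x)$
$$\tilde\ell(x,u):=\ell(x,u)-\ell^\star+\lambda(x)-\lambda(f(x,u))\ \ge\ \alpha(\|(x,u)\|_{\Pi^\star}).\tag{2}$$

The rotated cost $\tilde\ell$ is nonnegative, and its sum over one period of $\Pi^\star$ is zero. Hence $\tilde\ell$ vanishes on $\Pi^\star$.

**Assumption 4 (Local controllability at $\Pi^\star$).** There are $\kappa>0$, $M'\in\mathbb N$ and $\rho\in\mathcal K_\infty$ with the following property. If $x,y\in\mathbb X$ lie within distance $\kappa$ of the same $z\in\Pi^\star_{\mathbb X}$, then some path of length $M'$ leads from $x$ to $y$, and all its transitions satisfy
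$$\|(x_k,u_k)\|_{\Pi^\star}\le\rho\big(\max\{\|x\|_{\Pi^\star_{\mathbb X}},\|y\|_{\Pi^\star_{\mathbb X}}\}\big).\tag{3}$$

The last assumption serves only to identify admissible initial states in Corollary 8.

**Assumption 5 (Finite-time reachability).** From every state in a set $\mathbb X_0\subseteq\mathbb X$, a path of length at most $M''$ leads to within distance $\kappa$ of $\Pi^\star_{\mathbb X}$.

## 3 Linearly discounted MPC scheme

For a horizon $N\ge1$, let $\beta_N(k):=1-k/N$ and
$$J_N(x,u):=\sum_{k=0}^{N-1}\beta_N(k)\,\ell(x_k,u_k),\qquad V_N(x):=\inf_{u\in\mathbb U^N(x)}J_N(x,u),\tag{4}$$
with $\inf\emptyset=\infty$. By Assumption 1, the infimum is attained whenever it is finite. The MPC feedback $\mu_N(x)$ is the first input of an arbitrarily chosen minimizer.

We treat this problem and its rotated version together. For $\theta\in\{0,1\}$, define
$$F_N^\theta(x,u):=\sum_{k=0}^{N-1}\Big[\beta_N(k)\,\tilde\ell(x_k,u_k)+\theta\,\frac{\lambda(x_{k+1})+\bar\lambda}{N}\Big],\qquad W_N^\theta(x):=\inf_{u\in\mathbb U^N(x)}F_N^\theta(x,u).\tag{5}$$
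Then $\tilde V_N:=W_N^0$ is the rotated value function, and $0\le\tilde V_N\le W_N^1$. Summation by parts gives
$$\sum_{k=0}^{N-1}\beta_N(k)\big(\lambda(x_k)-\lambda(x_{k+1})\big)=\lambda(x)-\frac1N\sum_{k=1}^N\lambda(x_k),$$
and therefore
$$F_N^1(x,u)=J_N(x,u)-\tfrac{N+1}2\ell^\star+\lambda(x)+\bar\lambda.\tag{6}$$
Thus $F_N^1(x,\cdot)$ has the same minimizers as the MPC problem (4).

The form (5) makes the key property visible.

> **Delay property.** Every summand in (5) is nonnegative. The summand belonging to a given transition does not increase if that transition is moved to a later time.

As in [10], we consider initial states in the sets
$$\mathbb X_{\rm pi}(C,N_0):=\big\{x\in\mathbb X:\ W_L^1(x)=V_L(x)-\tfrac{L+1}2\ell^\star+\lambda(x)+\bar\lambda\le C\ \text{ for all }L\ge N_0\big\},\tag{7}$$
and we set
$$C(M):=M(\ell_{\max}-\ell^\star)+p^\star(\ell^\star-\ell_{\min})+2\bar\lambda\ \ge 0.$$
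In [10], the cost is normalized to be nonnegative and the middle term is $p^\star\ell^\star$. Our constant is then no larger, so the condition $C>C(M')$ below covers the range of $C$ treated there.

## 4 Recursive feasibility

We first show that one MPC step decreases every $W^\theta_L$ with a long horizon $L$, up to a small error. The horizon $L$ need not be the one used by the controller.

For a path $h$, let $c(h)$ be the undiscounted sum of $\tilde\ell$ along $h$. A *$T$-head at $x$* is a path of length at most $T+M'$ from $x$ to a state in $\Pi^\star_{\mathbb X}$. Lemma 15 associates a head with every trajectory of bounded cost, and shows that replacing this head raises the cost by at most the difference in $c$, plus a small error.

**Theorem 6 (Decrease inequality).** *Let Assumptions 1, 3 and 4 hold and let $C>0$. There are $\delta\in\mathcal L$ and $N_1\in\mathbb N$ such that, for all $N,L\ge N_1$, all $\theta\in\{0,1\}$ and all $x$ with $W_N^1(x)\le C$ and $W_L^1(x)\le C$, the successor $x^+:=f(x,\mu_N(x))$ satisfies*
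$$W_L^\theta(x^+)\le W_L^\theta(x)-\tilde\ell(x,\mu_N(x))+\delta(\min\{N,L\}).\tag{8}$$

**Proof.** Take $\sigma$ and $T_0$ from Lemma 15. Put $N_1:=T_0^2$, $\delta(j):=2\sigma(\lfloor\sqrt j\rfloor)$ and $T:=\lfloor\sqrt{\min\{N,L\}}\rfloor$.

Let $u$ be the minimizer that defines $\mu_N(x)$, so that $F_N^1(x,u)=W_N^1(x)\le C$. Let $v\in\mathbb U^L(x)$ be any input with $F_L^\theta(x,v)\le C$. Such inputs exist because $F_L^\theta\le F_L^1$ and $W_L^1(x)\le C$ is attained. Let $h$ and $g$ be the $T$-heads that Lemma 15 associates with $u$ and $v$, respectively.

First, replace the head of $u$ by $g$. The lemma gives
$$W_N^1(x)\le W_N^1(x)-c(h)+c(g)+\sigma(T),$$
that is, $c(h)-c(g)\le\sigma(T)$.

Second, delete the first transition $(x,\mu_N(x))$ from $h$. What remains is a $T$-head at $x^+$. Replacing the head of $v$ by it gives
$$W_L^\theta(x^+)\le F_L^\theta(x,v)-c(g)+c(h)-\tilde\ell(x,\mu_N(x))+\sigma(T).$$
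Insert $c(h)-c(g)\le\sigma(T)$ and take the infimum over $v$. $\square$

Membership in (7) involves all horizons $L\ge N_0$, whereas the proof of [10, Thm. 8] checks only $L=N$. Inequality (8) covers them all.

**Theorem 7 (Positive invariance).** *Let Assumptions 1, 3 and 4 hold and let $C>C(M')$. Choose $N_0\ge N_1$ so large that $\delta(N_0)\le\min\{\alpha(\kappa),\,C-C(M')\}$, with $\delta$ and $N_1$ from Theorem 6. Then $\mathbb X_{\rm pi}(C,N_0)$ contains $\Pi^\star_{\mathbb X}$ and is positively invariant under $\mu_N$ for every $N\ge N_0$.*

**Proof.** If $\|x\|_{\Pi^\star_{\mathbb X}}\le\kappa$, then Assumption 4 and Lemma 13 give $W_L^1(x)\le C(M')$ for every $L$. In particular, the set contains the orbit.

Now let $x\in\mathbb X_{\rm pi}(C,N_0)$ and $N,L\ge N_0$, and apply (8) with $\theta=1$.

- If $\|x\|_{\Pi^\star_{\mathbb X}}\le\kappa$, then $W_L^1(x^+)\le C(M')+\delta(N_0)\le C$.
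- Otherwise, (2) gives $W_L^1(x^+)\le C-\alpha(\kappa)+\delta(N_0)\le C$. $\square$

**Corollary 8 (Recursive feasibility).** *In the setting of Theorem 7, suppose also that Assumption 5 holds and that $C\ge C(M'+M'')$. Then $\mathbb X_0\subseteq\mathbb X_{\rm pi}(C,N_0)$. For $N\ge N_0$, problem (4) is feasible along every closed loop that starts in $\mathbb X_0$.*

**Proof.** The orbit can be reached from $\mathbb X_0$ in at most $M'+M''$ steps, so Lemma 13 gives the inclusion. On the invariant set $\mathbb X_{\rm pi}(C,N_0)$, the value $V_N$ is finite. $\square$

## 5 Optimal asymptotic average performance

The next theorem is [10, Thm. 10]. It follows by summing (8).

**Theorem 9 (Asymptotic average performance).** *Let Assumptions 1, 3 and 4 hold and let $C>C(M')$. Take $\delta\in\mathcal L$ and $N_0$ as in Theorem 7. Then, for all $N\ge N_0$ and $x\in\mathbb X_{\rm pi}(C,N_0)$,*
$$J_\infty^{\rm av}(x,\mu_N)\le\ell^\star+\delta(N).$$

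**Proof.** Let $x_k$ be the closed-loop trajectory from $x$, and put $e_k:=\tilde\ell(x_k,\mu_N(x_k))$. By Theorem 7, we may apply (8) with $\theta=0$ and $L=N$ at every $x_k$. Summing and using $\tilde V_N\ge0$ gives
$$\sum_{i=j}^k\big(e_i-\delta(N)\big)\le\tilde V_N(x_j)\qquad\text{for }0\le j\le k.\tag{9}$$
Since $\tilde V_N(x)\le C$, it follows that
$$\sum_{k=0}^{K-1}\big(\ell(x_k,\mu_N(x_k))-\ell^\star\big)=\sum_{k=0}^{K-1}e_k+\lambda(x_K)-\lambda(x)\le K\delta(N)+C+2\bar\lambda.$$
Divide by $K$ and let $K\to\infty$. $\square$

## 6 Practical asymptotic stability

We use the stability notion of [10, Def. 11], which controls both state and input.

**Definition 10 (Practical asymptotic stability).** Let $S\supseteq\Pi^\star_{\mathbb X}$ be positively invariant under a feedback $\mu$. The orbit $\Pi^\star$ is *practically asymptotically stable on $S$ with respect to $\varepsilon\ge0$* if there is $\eta\in\mathcal{KL}$ such that every closed loop starting at $x\in S$ satisfies
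$$\|(x_k,\mu(x_k))\|_{\Pi^\star}\le\max\{\eta(\|x\|_{\Pi^\star_{\mathbb X}},k),\ \varepsilon\}\qquad\text{for all }k\ge0.\tag{10}$$

**Theorem 11 (Practical asymptotic stability).** *Let Assumptions 1, 3 and 4 hold and let $C>C(M')$. Take $\delta$ and $N_0$ as in Theorem 7. There is $\varepsilon\in\mathcal L$ such that, for every $N\ge N_0$, the orbit $\Pi^\star$ is practically asymptotically stable on $\mathbb X_{\rm pi}(C,N_0)$ with respect to $\varepsilon(N)$ under $\mu_N$.*

*Moreover, $\tilde V_N$ is a practical Lyapunov function in the following sense. There is $\bar\alpha\in\mathcal K_\infty$, independent of $N$, such that on $\mathbb X_{\rm pi}(C,N_0)$*
$$\alpha(\|x\|_{\Pi^\star_{\mathbb X}})\le\tilde V_N(x)\le\bar\alpha(\|x\|_{\Pi^\star_{\mathbb X}}),\tag{11}$$
$$\tilde V_N\big(f(x,\mu_N(x))\big)-\tilde V_N(x)\le-\alpha(\|(x,\mu_N(x))\|_{\Pi^\star})+\delta(N).\tag{12}$$

**Proof.** Inequality (12) follows from (8) and (2). The lower bound in (11) follows from (2), applied to the first summand in (5).

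For the upper bound, take $\gamma$ from Lemma 14. If $\|x\|_{\Pi^\star_{\mathbb X}}\le\kappa$, steering to the orbit and following it shows that $\tilde V_N(x)\le\gamma(\|x\|_{\Pi^\star_{\mathbb X}})$. Otherwise, we use $\tilde V_N(x)\le C$. Hence $\bar\alpha(r):=\gamma(r)+Cr/\kappa$ works.

It remains to prove (10). Let $x_k$ and $e_k$ be as in the proof of Theorem 9, and put $\varphi:=\bar\alpha\circ\alpha^{-1}$. By (11) and (2), we have $\tilde V_N(x_j)\le\varphi(e_j)$ for all $j$. Fix $k$ and set
$$s:=\delta(N)+\frac{\bar\alpha(\|x\|_{\Pi^\star_{\mathbb X}})}{k+1}.$$
By (9) with $j=0$, the average of $e_0,\dots,e_k$ is at most $s$. Let $j\le k$ be the last index with $e_j\le s$.

If $j<k$, then the terms of (9) with $i>j$ are positive, and the term with $i=j$ is at least $-\delta(N)$. Hence
$$e_k-2\delta(N)\le\tilde V_N(x_j)\le\varphi(s).$$
Thus $e_k\le\varphi(s)+2s$, and this also holds if $j=k$. By (2),
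$$\|(x_k,\mu_N(x_k))\|_{\Pi^\star}\le\chi(s),\qquad\text{where }\chi(r):=\alpha^{-1}(\varphi(r)+2r).$$
Since $\chi\in\mathcal K_\infty$ and $s$ is at most twice the larger of its two terms, (10) holds with
$$\eta(r,k):=\chi\Big(\frac{2\bar\alpha(r)}{k+1}\Big),\qquad\varepsilon(N):=\chi(2\delta(N)).\qquad\square$$

Theorem 11 contains the stability assertion of [10, Thm. 16], without its two additional assumptions. That theorem also calls $\tilde V_N$ a practical Lyapunov function in the sense of [10, Def. 13]. This definition has a $\mathcal K_\infty$ function of $\|(x,\mu_N(x))\|_{\Pi^\star}$ on the left of (11). From (12), we obtain such a bound up to the error $\delta(N)$:
$$\alpha(\|(x,\mu_N(x))\|_{\Pi^\star})\le\tilde V_N(x)+\delta(N).$$
The error term cannot be removed in general.

**Example 12 (The applied input need not lie on the orbit).** Let $f(x,u)=u$, $\mathbb X=\mathbb U=[-1,1]$ and $\ell(x,u)=x^2+u^2+u-x$. The storage function $\lambda(x)=x$ gives $\tilde\ell=x^2+u^2$, so the optimal orbit is the steady state $(0,0)$. Assumption 4 holds with $M'=\kappa=1$ and $\rho(r)=\sqrt2\,r$. The orbit is minimal and $\lambda$ is Lipschitz continuous, so all hypotheses of [10, Thm. 16] hold.

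The terms of $NJ_N$ that contain $u_0=x_1$ are
$$N(u_0^2+u_0)+(N-1)(u_0^2-u_0)=(2N-1)u_0^2+u_0.$$
Hence $\mu_N(0)=-1/(4N-2)\neq0$ for every $N$. At $x=0$, the two bounds of [10, Def. 13] would force the Lyapunov function to be both positive and zero.

## 7 Discussion and conclusion

Under Assumptions 1, 3 and 4, the guarantees of [10] reduce to inequality (8). The role of the discount is visible in (5). Without discounting, the storage function enters as a single terminal term $\lambda(x_N)$. Delaying a trajectory can change this term by a fixed amount, and this is the phase dependence behind the counterexamples of [7]. The linear discount spreads the term over the horizon with weight $1/N$, which yields the delay property.

We have treated only the linear discount, not the larger class in [9], and we have not tried to optimize the rate of $\delta$.

## 8 Technical parts of the proofs

Assumptions 1, 3 and 4 hold throughout this section. The first lemma is [10, Lemma 22]. We prove it by reading the discounted cost as a mean of partial sums, as in [5, Rem. 5].

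**Lemma 13 (Bound from reachability).** *If a path of length at most $M$ leads from $x$ to $\Pi^\star_{\mathbb X}$, then $W_N^1(x)\le C(M)$ for all $N\ge1$.*

**Proof.** Let $u$ follow this path and then the orbit. We have
$$J_N(x,u)-\tfrac{N+1}2\ell^\star=\frac1N\sum_{j=1}^N\ \sum_{k=0}^{j-1}\big(\ell(x_k,u_k)-\ell^\star\big).$$
In each inner sum, the initial path contributes at most $M(\ell_{\max}-\ell^\star)$, and full laps contribute zero. An incomplete lap contributes minus the sum over its missing steps, which is at most $p^\star(\ell^\star-\ell_{\min})$. The claim follows from (6). $\square$

The second lemma replaces continuity of $\lambda$. It is akin to the known fact that local controllability yields continuous storage functions; see [8] for continuous time.

**Lemma 14 (Cheap round trips).** *There is $\gamma\in\mathcal K_\infty$ with the following property. For each $x\in\mathbb X$ with $\|x\|_{\Pi^\star_{\mathbb X}}\le\kappa$, there are $z\in\Pi^\star_{\mathbb X}$, a path $a$ from $x$ to $z$ and a path $b$ from $z$ to $x$, both of length $M'$, such that $c(a)+c(b)\le\gamma(\|x\|_{\Pi^\star_{\mathbb X}})$.*

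**Proof.** Let $z$ be an orbit state nearest to $x$, and take $a$ and $b$ from Assumption 4. If $M'=0$, both paths are empty and there is nothing to prove. Otherwise, they form a closed path of length $2M'$ whose transitions lie within $\rho(\|x\|_{\Pi^\star_{\mathbb X}})$ of $\Pi^\star$.

The closed paths of length $2M'$ form a compact set. On this set $c$ is continuous, because the storage terms cancel and leave the sum of $\ell-\ell^\star$. Moreover, $c$ vanishes on every path all of whose transitions belong to $\Pi^\star$.

Let $\omega(r)$ be the maximum of $c$ over those closed paths whose transitions all lie within $r$ of $\Pi^\star$, with $\omega(r)=0$ if there are none. Then $\omega$ is bounded and non-decreasing, and compactness gives $\omega(r)\to0$ as $r\to0$. Hence $\bar\omega(r):=r+\int_1^2\omega(tr)\,dt$ is a $\mathcal K_\infty$ majorant of $\omega$. Take $\gamma:=\bar\omega\circ\rho$. $\square$

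**Lemma 15 (Exchange of heads).** *For every $C>0$, there are $\sigma\in\mathcal L$ and $T_0\in\mathbb N$ with the following property. Let $T\ge T_0$ and $N\ge T^2$ be integers, let $\theta\in\{0,1\}$, and let $u\in\mathbb U^N(x)$ satisfy $F_N^\theta(x,u)\le C$. Then there is a $T$-head $h$ at $x$, with first transition $(x,u_0)$, such that for every $y\in\mathbb X$ and every $T$-head $g$ at $y$*
$$W_N^\theta(y)\le F_N^\theta(x,u)-c(h)+c(g)+\sigma(T).\tag{13}$$

**Proof.** Choose $T_0\ge\max\{2,\,2C/\alpha(\kappa)\}$, and write $\tilde\ell_k:=\tilde\ell(x_k,u_k)$ along $u$.

*Cutting off the head.* For $k\le T$, we have $\beta_N(k)\ge1-1/T\ge1/2$. Hence $\sum_{k=0}^T\tilde\ell_k\le2C$, and some $P\in\mathbb I_{[1,T]}$ satisfies $\tilde\ell_P\le2C/T$. By (2),
$$\|x_P\|_{\Pi^\star_{\mathbb X}}\le r:=\alpha^{-1}(2C/T)\le\kappa.$$
Apply Lemma 14 to $x_P$ to obtain $z$, $a$ and $b$ with $c(a)+c(b)\le\gamma(r)$. Let $h$ consist of the first $P$ transitions of $u$, followed by $a$. Let $R$ be the sum of the summands of $F_N^\theta(x,u)$ with $k\ge P$. Then
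$$F_N^\theta(x,u)\ \ge\ R+\Big(1-\frac1T\Big)\sum_{k=0}^{P-1}\tilde\ell_k\ \ge\ R+c(h)-c(a)-\frac{2C}T.\tag{14}$$

*Attaching the new head.* Starting at $y$, follow $g$. Then follow $\Pi^\star$ until the first time, not earlier than $T+M'$, at which the state is $z$. Then follow $b$. This reaches $x_P$ at a time $Q$ with
$$P\le Q\le T+2M'+p^\star.$$
Continue with $u_P,\dots,u_{N-1}$, and discard all steps beyond the first $N$. The result is an input in $\mathbb U^N(y)$.

Since $\tilde\ell$ vanishes on $\Pi^\star$, the summands of (5) for this input with $k<Q$ add up to at most $c(g)+c(b)+2\bar\lambda Q/N$. The remaining transitions are those counted in $R$, delayed by $Q-P\ge0$ steps or discarded. By the delay property, they contribute at most $R$. Using $N\ge T^2$, we obtain
$$W_N^\theta(y)\le R+c(g)+c(b)+\frac{2\bar\lambda(1+2M'+p^\star)}T.\tag{15}$$

Eliminating $R$ from (14) and (15) gives (13) with
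$$\sigma(T):=\gamma\big(\alpha^{-1}(2C/T)\big)+\frac{2C+2\bar\lambda(1+2M'+p^\star)}T.\qquad\square$$
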